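\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Short Proof of the Kamble--Walrand Theorem\\ on Buying a Shareable Resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buyers who want to share a resource sold in a second-price auction must agree on one bid, and on who receives and pays what if the bid succeeds. Kamble and Walrand introduced \emph{monotonic aggregation mechanisms} for this purpose. They showed that these mechanisms are coalition-strategyproof when each buyer strictly prefers breaking even on a non-zero share to receiving nothing, under the convention that a group bid equal to the price wins. We prove this theorem, in the same generality, with no lemmas and no induction. If two report profiles lead to different outcomes, one application of monotonicity finds a buyer whose payment separates his two reports. Whichever profile is the truthful one, this buyer has misreported and is strictly worse off.
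\end{abstract}

\section{Introduction}
Many goods are sold whole and used in parts. Neighboring farms may need one harvester between them, and several small operators may be served by one spectrum license. The seller expects a single bid, while only each buyer knows what a part of the good is worth to him. A rule for forming the bid must therefore ask the buyers for their utilities, and since they are already cooperating, it should withstand coordinated misreports.

Kamble and Walrand \cite{KW} proposed a class of such rules. Resource shares and payment shares are announced for every subset of the group, subject to a monotonicity condition. The buyers least able to pay are then removed in rounds, and the first surviving set that can meet the auction price shares the resource. The main theorem of \cite{KW} (Theorem 5.1 there) says that no coalition can profit from misreporting, provided that buyers strictly prefer breaking even on a non-zero share to receiving nothing, and with a bid equal to the price counted as winning. Its proof splits a joint deviation into a chain of individual deviations and follows the winning set along this chain. It takes three lemmas, the last of which is an induction that maintains three alternatives.

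In this paper we compare the truthful run with the manipulated run directly. If their winning sets differ, then one of the runs discards a winner of the other. The \emph{first} winner so discarded turns out to be a buyer who lied and was hurt by the deviation. He can be found without knowing which run is the truthful one, so the same argument covers over-reporting, under-reporting and every mixture of the two.

\section{Model: Bidding as a group}
We use the model of \cite{KW}. A finite group $L$ of buyers submits one bid for a divisible resource in a sealed-bid second-price auction with a reserve price. Let $p\geq 0$ be the largest of the reserve price and the competing bids. It does not depend on what the members of $L$ report. The group wins, and pays $p$, exactly when its bid is at least $p$. This is the treatment of ties used in the proof in \cite{KW}, and we show in Section \ref{sec:ties} that the theorem needs it.

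Let $\overline{\mathcal C}$ be any class of functions $U:[0,1]\to\mathbb R_+$ with $U(0)=0$. The functions need not be concave or non-decreasing. Buyer $i$ has a private utility function $U_i\in\overline{\mathcal C}$. His net utility from receiving a fraction $x$ and paying $t$ is $U_i(x)-t$, and he strictly prefers a higher net utility to a lower one. An \emph{aggregation mechanism} collects a report $G_i\in\overline{\mathcal C}$ from each buyer, chooses the bid, and divides the resource and the price if the group wins.

\begin{definition}{\bf (Coalition-strategyproofness)}
An aggregation mechanism is coalition-strategyproof if the following holds for every coalition in $L$ and all fixed reports of the buyers outside it. When the members switch from their true utility functions to any other reports, either all of them are indifferent to the change or one of them is strictly worse off.
\end{definition}

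\section{The argument: an overview through examples}
In both examples, a set of $k$ buyers divides the resource and the price equally. The largest total price that buyer $i$ can support in such a set, according to his report, is $kG_i(1/k)$. As long as the smallest of these numbers is below $p$, the buyers who attain it are removed.

\begin{example}{\bf (One inequality, read in two directions)}
Let $p=6$, and consider the profiles
$$G=(7\sqrt x,\,4\sqrt x,\,3\sqrt x),\qquad H=(7\sqrt x,\,5\sqrt x,\,5\sqrt x).$$
Under $H$ all three buyers win, since $5\sqrt3\geq6$, and each pays $2$. Under $G$, buyer $3$ is removed because $3\sqrt3<6$, then buyer $2$ is removed because $4\sqrt2<6$, and buyer $1$ wins alone. The first buyer removed satisfies
$$G_3(1/3)<2\leq H_3(1/3).$$
If $G$ is the truth, the deviation to $H$ makes him overpay. If $H$ is the truth, the deviation to $G$ costs him a share that was worth its price. It matters that we take the first buyer removed: buyer $2$ gains by the deviation from $G$ to $H$, since $4/\sqrt3>2$.
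\end{example}

\begin{example}\label{ex:small}{\bf (A smaller winning set can be better)}
Let $p=1$, $U_1(x)=2x$ and $U_2(x)=x$. With truthful reports both buyers win, and their net utilities are $1/2$ and $0$. If buyer $2$ reports $x/2$, then buyer $1$ wins alone, and the net utilities become $1$ and $0$. Thus a buyer can gain when the winning set shrinks. Moreover, the pair would profit from this deviation if buyer $2$ were indifferent to losing his share, which explains the assumption on preferences in the theorem.
\end{example}

\section{Related work}
Removing agents who cannot pay until the remaining ones can is the idea behind the cost-sharing mechanisms of Moulin \cite{M} and Moulin and Shenker \cite{MS}. In their binary-demand setting an agent is either served or not, and his cost share can only fall as the served set grows. Ties are known to be important in that setting. Juarez \cite{J} characterizes these mechanisms by coalition-strategyproofness together with the rule that an indifferent agent is served, and Pountourakis and Vidali \cite{PV} characterize coalition-strategyproof cost sharing without fixing a tie-breaking rule. Bahrani, Garimidi and Roughgarden \cite{BGR} study group bidding for a good that is non-rival within each group, and prove that equal cost sharing combined with a second-price auction is truthful for individuals.

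The argument closest to ours is the standard proof for the Moulin--Shenker mechanisms; see Jain and Mahdian \cite{JM}. It has three steps. One shows that the mechanism serves the largest set whose members can all pay, then that overbidding can be disregarded, and finally that underbidding only shrinks the served set, which benefits nobody. The device of examining the first member of a set to be removed is the usual way to prove the first step. We borrow it from that literature, and a form of it also appears in Lemma 5.1 of \cite{KW}. The third step is false for a divisible resource, as Example \ref{ex:small} shows.

Our contribution is the observation that this device, applied symmetrically to the two runs, proves the whole theorem. We need no characterization of the winning set, no intermediate profiles, and no comparison between two non-zero shares of a buyer. We know of no earlier proof of the theorem other than the one in \cite{KW}, and we use no result from the works cited.

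\section{Definition and main result}
We first recall the mechanism of \cite{KW}.

\medskip\hrule\medskip
\noindent{\bf Monotonic aggregation mechanism for the class $\overline{\mathcal C}$}

\noindent Every non-empty $A\subseteq L$ is assigned non-negative resource shares $x_i(A)$ and payment shares $y_i(A)$. Shares of each kind sum to $1$ and vanish for $i\notin A$. They satisfy \emph{monotonicity}: for all $i\in A\subseteq B\subseteq L$, all $U\in\overline{\mathcal C}$ and all $c>0$,
\begin{equation}\label{mono}
U(x_i(B))<c\,y_i(B)\quad\Longrightarrow\quad U(x_i(A))<c\,y_i(A).
\end{equation}
Given a profile of reports $G=(G_i)_{i\in L}$, the mechanism runs as follows.
\begin{itemize}
\item Start with $S_1=L$. While $S_j\neq\emptyset$, compute
$$\beta_j=\max\{b\geq0:\ b\,y_i(S_j)\leq G_i(x_i(S_j))\text{ for all }i\in S_j\},$$
and form $S_{j+1}$ by removing from $S_j$ every $i$ with $y_i(S_j)>0$ and $\beta_jy_i(S_j)=G_i(x_i(S_j))$. Each round removes someone, so the process ends with some $S_{m+1}=\emptyset$.
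\item Bid $\max_j\beta_j$. If the group wins, let $r$ be the first index with $\beta_r\geq p$. If it loses, let $r=m+1$. In both cases $\beta_j<p$ for all $j<r$.
\item The \emph{winning set} is $W(G)=S_r$. Each $i\in S_r$ receives $x_i(S_r)$ and pays $p\,y_i(S_r)$. All other buyers receive and pay nothing.
\end{itemize}
\hrule\bigskip

The following is the main theorem of \cite{KW}. Its last sentence records the slightly sharper conclusion that our proof gives.

\begin{theorem}\label{main}
Let the resource be sold in a second-price auction with a reserve price, where a group bid equal to $p$ wins. Assume that for every $x>0$, each buyer $i$ strictly prefers receiving $x$ and paying $U_i(x)$ to receiving and paying nothing. Then every monotonic aggregation mechanism is coalition-strategyproof. In fact, a deviation either leaves all shares and payments unchanged, or makes some buyer who misreported strictly worse off.
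\end{theorem}

\begin{proof}
Consider the report profiles before and after the deviation. If they have the same winning set, then no share or payment changes. Otherwise one winning set is not contained in the other, so we can name the two profiles $G$ and $H$ in such a way that
$$A:=W(H)\not\subseteq W(G).$$
Either of them may be the profile in which the coalition is truthful.

Run the mechanism on $G$. Let $j$ be the first round in which a member of $A$ is removed, and let $i$ be such a member. Then $A\subseteq S_j$. Since $A\not\subseteq S_r$, we have $j<r$, so $i\notin W(G)$ and $0\leq\beta_j<p$. By the removal rule,
$$G_i(x_i(S_j))=\beta_j\,y_i(S_j)<p\,y_i(S_j).$$
Therefore
\begin{equation}\label{key}
G_i(x_i(A))\;<\;p\,y_i(A)\;\leq\;H_i(x_i(A)),
\end{equation}
where the first inequality follows from (\ref{mono}), and the second holds because $A$ is the winning set under $H$.

By (\ref{key}), the two reports of buyer $i$ differ at $x_i(A)$. Hence he is a member of the coalition who misreported, and $x_i(A)>0$ because all reports vanish at $0$. Under $G$ he receives and pays nothing, and under $H$ he receives $x_i(A)$ and pays $p\,y_i(A)$. If $G$ is the truthful profile, then $G_i=U_i$, and (\ref{key}) says that the deviation gives him a share that costs more than it is worth. If $H$ is the truthful profile, then $H_i=U_i$, and (\ref{key}) says that the deviation deprives him of a non-zero share that cost at most its worth. In both cases he is strictly worse off.
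\end{proof}

\section{The role of ties}\label{sec:ties}
Theorem \ref{main} has two conditions on ties, and neither can be dropped. Example \ref{ex:small} shows this for the condition on preferences. For the condition on the auction, suppose that a bid equal to $p=1$ loses, and take a single buyer with $U_1(x)=x$. If he is truthful, he bids $1$ and receives nothing. If he reports $2x$, he obtains the resource at a price equal to its worth, which he strictly prefers.

This is the only way in which another deterministic tie-breaking rule can matter. Suppose that the bid made when the coalition is truthful is not a lost tie. If the bid after the deviation is not a lost tie either, both outcomes are those of Theorem \ref{main}. If it is, then everyone receives and pays nothing. No member of the coalition gains from this, because a truthful buyer never pays more than his share is worth.

\section{Conclusion}
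We gave a direct proof of the theorem of Kamble and Walrand, under their assumption on preferences and their convention on ties. The proof applies monotonicity once, to one buyer and one pair of sets. About the auction, it uses only that the group faces a price it cannot influence and wins by bidding at least that price. About preferences, it uses only how a buyer compares a purchase with receiving nothing. It therefore remains valid however he ranks two different purchases.

\end{document}
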